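# Polynomial-time measurement of simulation errors in sparse, high-copy-number reaction networks with a small multistable core

Claude

*Autonomous unpublished manuscript*

## Abstract

Histogram measurements of simulation error are limited by a self distance that grows rapidly with the number of species. This paper removes that limitation for a class of nonlinear, possibly multistable networks. We consider sparse mass-action networks with $d$ degradable species whose copy numbers are of order $V$, and which satisfy a contraction condition once $k$ "core" species are held fixed. No stability is required of the full network. When $V$ exceeds a constant and a fixed power of $k\log(d/\varepsilon)$, a randomized algorithm evaluates the joint distribution at any time $T\ge1$, point by point, in time $T(dV/\varepsilon)^{O(k)}$. Its expected $L_1$ error is at most $\varepsilon$ plus three times the probability of leaving the prescribed range of copy numbers. The same holds for $\tau$-leaping with $\tau\le V^{-1/10}$, with an extra cost factor $1/\tau$. For fixed $k$, the density distance between two such simulations can therefore be measured in polynomial time. When $k$ is unrestricted, the measurement is hard for statistical zero knowledge.

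## 1. Introduction

Fluctuations in molecular populations can decide the fate of a cell, most visibly when the kinetics has several stable states [1]. Such systems are simulated exactly by the stochastic simulation algorithm (SSA) [2], and approximately by faster methods such as $\tau$-leaping [3]. Cao and Petzold [4] argued that these methods should be judged by a distance between distributions, since a few moments say little about a bistable system. They also identified the obstacle. Two histograms with $K$ bins, each built from $N$ samples of the same distribution, differ by a *self distance* of order up to $\sqrt{K/N}$. For the joint distribution of $d$ species, $K$ is exponential in $d$, and they concluded that such a histogram measurement is impractical.

This leaves two questions. Can the distance between joint distributions of many species be measured in some other way? And is the real obstruction the dimension, or the instability that produces several modes?

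For unstructured distributions, order $K/\log K$ samples are necessary [5]. The distance becomes easy to estimate if individual probabilities can be evaluated [6,7]. Efficient algorithms are known for certain spin systems [8] and for mixtures of product distributions [9]. For a reaction network, however, evaluating a probability means solving the chemical master equation. Closed forms exist for monomolecular systems [10] and complex balanced equilibria [11]. Finite state projection [12] has rigorous error bounds but uses exponentially many states. Tensor methods [13], Gaussian mixtures [14] and bridge samplers [15] are often effective, but we know of no cost bound polynomial in $d$ for them on nonlinear multistable networks. The error analysis of $\tau$-leaping in [16] concerns a fixed network.

Our contribution has three parts. All concern sparse mass-action networks with degradation and large copy numbers. The first two assume that the network contracts when $k$ species are held fixed.

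1. The *effective number of bins* is $(dV/\varepsilon)^{O(k)}$, at every time. The bound $\sqrt{K/N}$ holds with this $K$, up to small additive terms, if each sample is replaced by its transition distribution over a logarithmic time.
2. These transition distributions can be evaluated at a cost of the same form, although they may be multimodal and sensitive to the initial state. For fixed $k$ this gives polynomial-time algorithms for the master equation and for the density distance.
3. A cost polynomial in $k$ as well is impossible, unless all problems with statistical zero-knowledge proofs can be solved in randomized polynomial time.

Several ideas are borrowed. Tracking a dissipative system through finitely many quantized coordinates comes from attractor theory and control [17,18]. Changing the measure only in those coordinates comes from the ergodic theory of fluids [19]. The averaging step is a form of soft covering [20], and splitting a multimodal measure into convex pieces resembles [21]. We also use the cluster expansion and its algorithmic form [22–24], a discrete Bochner identity [25], and the reduction of counting to sampling [26].

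The results have definite limits. The model must be known, species with low copy numbers are excluded, and the error in the distance is additive. The constants are far too large for direct use, and we report no numerical experiments.

Section 2 gives the background and hypotheses. Section 3 states the main theorems. Section 4 bounds the effective number of bins, and Section 5 evaluates the transition probabilities. Section 6 treats large cores, and Section 7 concludes.

## 2. Background

### 2.1. SSA and the $\tau$-leaping method

There are $d$ species and $M$ reactions. Reaction $j$ has reactant vector $\alpha_j$, state change vector $\nu_j$, and propensity
$$a_j(x)=\kappa_jV^{1-|\alpha_j|_1}\prod_i x_i(x_i-1)\cdots(x_i-\alpha_{ij}+1),$$
taken to be zero if a copy number is negative. Here $V$ is the system size. We write $\nu$ for the matrix with columns $\nu_j$, and $f=\sum_j\nu_ja_j$ for the drift.

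Both methods have the form
$$X(t)=x_0+\sum_j\nu_j\Pi_j(t),$$
where the counting process $\Pi_j$ has intensity $a_j(X(t^*))$. For the SSA, $X(t^*)$ means $X(t-)$. For $\tau$-leaping, $t^*$ is the start of the current leap; at the ends of leaps this is the usual method. We always assume that $\tau\le V^{-1/10}$ and that the final time is a multiple of $\tau$. Let $Z_j$ be the martingale obtained by compensating $\Pi_j$.

### 2.2. Networks with a core

Fix a constant $\Delta\ge2$.

**(H1)** Each reaction has at most $\Delta$ reactant molecules and $\Delta$ product molecules, and $1/\Delta\le\kappa_j\le\Delta$. Each species occurs in at most $\Delta$ reactions, one of which is its first-order degradation.

Fix a box $\mathcal B\subset[V/\Delta,\Delta V]^d$ with integer corners. Let $\mathcal B(r)$ consist of the points at $\ell^\infty$ distance at least $rV/\Delta$ from its complement. A path is *confined* if it stays in $\mathcal B(1)$. Put
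$$\delta=P(X\text{ is not confined on }[0,T]).$$

Define the *comparison matrix*
$$\Gamma_{ii'}=\sum_j|\nu_{ij}|\sup_{\mathcal B}\partial_{i'}a_j,$$
with one exception: a reaction whose only reactant is one molecule of species $i$ contributes the signed term $\kappa_j\nu_{ij}$ to $\Gamma_{ii}$.

**(H2)** A set of $k\ge1$ species, the *core*, is given. The submatrix $\Gamma_b$ on the other species, the *bulk*, satisfies $\|e^{t\Gamma_b}\|\le\Delta e^{-t/\Delta}$ for $t\ge0$, in both the $\ell^1$ and $\ell^\infty$ operator norms.

For example, (H2) holds if degradation makes all row and column sums of $\Gamma_b$ at most $-1/\Delta$. It imposes no condition on entries of $\Gamma$ that involve the core. The core may thus be a bistable Schlögl species started at its unstable state, with feedback to and from a large nonlinear bulk. Oscillation, chaos and noise-induced switching are not excluded.

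### 2.3. Density distance

Let $O$ be any set of species, possibly all of them. Let $p$ be the distribution of $Y=(X_i(T))_{i\in O}$, with a dummy value in case of explosion. The density distance of [4] is
$$D(p,p')=\sum_y|p(y)-p'(y)|,$$
which is twice the total variation distance.

### 2.4. Conventions

Positive constants $C,c$ and implied constants depend only on $\Delta$. We assume throughout that $0<\varepsilon\le1/2$ and
$$V\ge V_0(\Delta),\qquad k\log(dV/\varepsilon)\le V^{1/50}.\tag{1}$$
We use the scales
$$\vartheta=C_0\log(dV/\varepsilon),\qquad L=V^{0.02},\qquad h=V^{-0.1},\qquad\sigma=V^{0.49}.$$
Here $C_0$ is a large constant, and for leaping $\vartheta$ is rounded up to a multiple of $\tau$. A quantity is *negligible* if it is at most $e^{-cL^2}$. Since $k\vartheta\le CL$, a negligible quantity remains so after multiplication by $e^{Ck\vartheta}=(dV/\varepsilon)^{O(k)}$.

Running times are expected numbers of real arithmetic operations, elementary function evaluations and uniform random draws. For vectors and matrices, $|\cdot|$ without a subscript is taken entrywise.

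We use two standard facts. First, counting processes with intensities $a_j$ have likelihood $e^W$ relative to independent Poisson processes with positive intensities $\lambda_j$, where [29]
$$W=\sum_j\Big(\int\log\frac{a_j}{\lambda_j}\,d\Pi_j-\int(a_j-\lambda_j)\,dt\Big).\tag{2}$$
Second, a martingale started at zero, with jumps bounded by $J$ and predictable variation at most $v$, reaches absolute value $z$ with probability at most $2\exp(-z^2/(2v+2Jz))$ [30]. We call this Bernstein's inequality.

## 3. Measurement of the density distance

**Theorem 3.1.** *Assume (H1), (H2), (1) and $T\ge1$. There is a randomized algorithm which, given $y$, returns $\hat p(y)\ge0$ such that*
$$\sum_yE|\hat p(y)-p(y)|\le\varepsilon+3\delta,\qquad\sum_yE\hat p(y)\le1+\varepsilon.$$
*Its running time is at most $T(dV/\varepsilon)^{Ck}$ for the SSA distribution. For $\tau$-leaping with $\tau\le V^{-1/10}$ this bound is multiplied by $1/\tau$.*

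The proof occupies Sections 4 and 5. We first derive the measurement.

Let $p,p'$ come from two simulations satisfying these hypotheses. They might be the SSA and $\tau$-leaping for one network, or two different networks with the same observed species. Let $\delta$ bound both exit probabilities. Draw $Y^1,\dots,Y^N$ independently, choosing the simulation by a fair coin each time, and put
$$\hat D=\frac2N\sum_{n=1}^N\frac{|\hat p(Y^n)-\hat p'(Y^n)|}{\hat p(Y^n)+\hat p'(Y^n)}.$$
Here $0/0=0$. A run that ceases to be confined is stopped and contributes zero.

**Theorem 3.2.** *If both simulations satisfy the hypotheses of Theorem 3.1, and $D=D(p,p')$, then*
$$E|\hat D-D|\le\sqrt{2D/N}+4\varepsilon+14\delta.$$

**Proof.** Put $g=|p-p'|/(p+p')$, and define $\hat g$ in the same way from the estimates. The variable $2g(Y^n)$ lies in $[0,2]$ and has mean $D$, so its variance is at most $2D$. Also
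$$(p+p')\hat g=|\hat p-\hat p'|+(p+p'-\hat p-\hat p')\hat g,$$
whence $(p+p')|\hat g-g|\le2|\hat p-p|+2|\hat p'-p'|$. Summing over $y$, the use of $\hat g$ costs at most $4\varepsilon+12\delta$. Stopped runs cost at most $2\delta$. □

**Remark 3.1.** The sampling term contains neither a number of bins nor the dimension, and it vanishes when $p=p'$.

**Remark 3.2.** Suppose the whole state is recorded at $r$ times, with successive gaps, including the first, at least one. Multiply independent estimates of the $r$ transition probabilities. Telescoping and the two bounds of Theorem 3.1 give an expected $L_1$ error at most $r(\varepsilon+3\delta)(1+\varepsilon)^r$. Thus the joint distance between such time series can also be measured.

## 4. Self distance and the effective number of bins

Suppose $T>2\vartheta$, and let $p(y|x)=P(Y=y\mid X(T-\vartheta)=x)$. Let $X^\circ$ equal $X(T-\vartheta)$ if the path is confined until then. Otherwise give it a dummy value, for which $p(\cdot|X^\circ)=0$.

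**Theorem 4.1.** *Assume (H1), (H2), (1) and $T>2\vartheta$. There is $K\le(dV/\varepsilon)^{Ck}$ such that, for independent copies $X^1,\dots,X^N$ of $X^\circ$,*
$$E\sum_y\Big|\frac1N\sum_{n=1}^Np(y|X^n)-p(y)\Big|\le\sqrt{K/N}+2\delta+\varepsilon/4.$$

We first need two lemmas. They show that only $e^{Ck\vartheta}$ macroscopic histories are likely during a time $2\vartheta$.

### 4.1. Reference paths

Consider an interval of length between $1$ and $2\vartheta$. Divide it into *blocks* $[t_n,t_{n+1})$, $n\ge0$, with lengths in $[\omega,3\omega]$, where $\omega$ is a small constant. Divide blocks into *steps* with lengths in $[h,3h]$, and steps into *substeps*. For leaping the substeps are the leaps. For the SSA they have lengths in $[1/(2V),1/V]$. Let $\lfloor t\rfloor$ be the start of the substep containing $t$.

A *reference path* is a right-continuous path satisfying
$$\bar x'(t)=f(\bar x(\lfloor t\rfloor))$$
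within blocks, whose core coordinates may jump at interior block endpoints. In this equation only, propensities of order at least two are evaluated at the coordinatewise projection onto $\mathcal B$.

Put $\xi=X-\bar x$, and let $P_b$ be the projection onto the bulk coordinates. Stop $Z_j$ when $X$ leaves $\mathcal B$, and let $\zeta_{n,j}$ be the supremum of $|Z_j(t)-Z_j(t_n)|$ on block $n$.

**Lemma 4.2.** *If $\omega$ is small enough, there is $c_1>0$ with the following properties.*

*(a) If $B_n=I+(t_{n+1}-t_n)\Gamma+O(\omega^2)$ in the $\ell^1$ and $\ell^\infty$ norms, then $B_nP_bB_{n-1}\cdots P_bB_{n'}$ has $\ell^1$, $\ell^2$ and $\ell^\infty$ norms at most $Ce^{-c_1(n-n')}$.*

*(b) Suppose $|\xi(t_0)|_\infty\le e_0$, and the core coordinates of $\xi(t_n)$ are bounded by $\rho_n$ for $n\ge1$. Then on block $n$, up to the exit from $\mathcal B$,*
$$|\xi_i(t)|\le Ce^{-c_1n}e_0+C\sum_{n'\le n}e^{-c_1(n-n')}\Big(1+\rho_{n'}+\sum_j\varpi_j\zeta_{n',j}\Big).\tag{3}$$
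*Here $\rho_0\ge0$ is arbitrary, and the weights $\varpi_j=\varpi_j(i,n,n')\ge0$ are deterministic with sum at most one.*

**Proof.** For $r=1,\infty$, the norm $\sup_{t\ge0}e^{t/\Delta}|e^{t\Gamma_b}z|_r$ on the bulk is within a factor $\Delta$ of $|z|_r$. In this norm $P_bB_nP_b$ is bounded by $e^{-\omega/\Delta}+C\omega^2<1$. This proves (a), the $\ell^2$ case following by interpolation.

For (b), changing one coordinate at a time gives $f(x)-f(x')=J(x-x')$, where $|I+sJ|\le I+s\Gamma$ for small $s$. On block $n$ put $\xi'=\xi-\nu(Z-Z(t_n))$. Over a substep of length $s$ starting at $t$,
$$|\xi'(t+s)|\le(I+s\Gamma)|\xi'(t)|+sA(1+\zeta_n),$$
where $A$ is a deterministic nonnegative matrix with bounded row sums. The last term covers $J(\xi-\xi')$ and, for the SSA, the motion of $X$ within the substep. The same bound holds for part of a substep. The product of the factors $I+s\Gamma$ over a block has the form in (a). At $t_n$, we have $|\xi(t_n)|\le P_b|\xi(t_n-)|+\rho_n$. Iteration gives (3). □

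The *observer* is the reference path that starts at a given point and, at $t_n$, moves each core coordinate by $\rho_nq_{n,i}$, where
$$\rho_n=\sqrt V+e_0e^{-c_1n/2},\qquad q_{n,i}=\text{the nearest integer to }\xi_i(t_n-)/\rho_n,$$
with a fixed rule for ties. It is determined by its starting point and the integer string $q$.

Call a reaction a *core reaction* if it changes a core species. Let $\mathcal I$ consist of the core and the reactants of core reactions. Then $|\mathcal I|\le Ck$.

**Lemma 4.3.** *Outside an event of probability $2e^{-\vartheta}$, every confined path with $|\xi(t_0)|_\infty\le e_0$ satisfies*
$$\sup_{\text{block }n}|\xi|_\infty\le CL\rho_n,\qquad\sum_n\sum_{i\in\mathcal I}\sup_{\text{block }n}\frac{\xi_i^2}{\rho_n^2}\le Ck\vartheta,\qquad\sum q_{n,i}^2\le Ck\vartheta.\tag{4}$$
*At most $e^{C'k\vartheta}$ strings satisfy the last bound.*

**Proof.** Conditionally on the past at $t_n$, Bernstein's inequality gives $P(\zeta_{n,j}>z\sqrt V)\le2e^{-cz^2}$ for $z\le\sqrt V$. Outside a negligible event, all $\zeta_{n,j}$ are therefore at most $L\sqrt V$. The first bound follows from (3).

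By (3) and Jensen's inequality, the second sum in (4) is then at most $Ck(\vartheta+\sum_nJ_n)$. Here $J_n$ is a deterministic convex combination of the variables $\min(\zeta_{n,j}^2/V,L^2)$. For small $c$, the conditional expectation of $e^{cJ_n}$ is at most $2$. There are at most $C\vartheta$ blocks, so Markov's inequality gives $\sum_nJ_n\le C\vartheta$ outside probability $e^{-\vartheta}$.

The third bound follows from the second. The number of strings is at most $e^{Ck\vartheta}(\sum_{q\in\mathbb Z}e^{-q^2})^{Ck\vartheta}$. □

### 4.2. Proof of Theorem 4.1

*The bulk forgets its initial state.* On $[T-\vartheta,T]$, generate the non-core reactions by thinning independent Poisson random measures $\mathcal P_j$. Define an auxiliary process $\hat X$ as follows. It starts with the core of $X(T-\vartheta)$ and the bulk of $x_0$. It copies every firing of a core reaction. It generates the other reactions from the same $\mathcal P_j$, using its own propensities. It is projected onto $\mathcal B$ after each jump, or after each leap.

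While $X$ is confined, the two cores agree. Let $G=|X-\hat X|$ on the bulk, set to zero once confinement fails. Copying and projection do not increase $G$.

A non-core reaction fires in just one process at rate $|a_j(X)-a_j(\hat X)|$, and then changes $G_i$ by at most $|\nu_{ij}|$. If its only reactant is one molecule of species $i$, this rate is $\kappa_jG_i$ and the change is exactly $\nu_{ij}$. For the SSA it follows that
$$\frac{d}{dt}EG\le\Gamma_bEG.$$

In a leap, the unmatched first-order consumption of species $i$ is a sum of $G_i$ Poisson variables of mean $O(\tau)$. Its expected excess over $G_i$ is $O(\tau^2)G_i$. Thus one leap takes $EG$ to at most $(I+\tau\Gamma_b+C\tau^2I)EG$. In both cases, the norm used in Lemma 4.2 gives
$$P(\text{confined},\ \hat X(T)\ne X(T))\le CdVe^{-c\vartheta}.\tag{5}$$

*The core reactions are nearly Poisson.* Start the observer at time $T-2\vartheta$ from $x_0$, with $e_0=\Delta V$ and with $T-\vartheta$ as a block endpoint. After time $T-\vartheta$ we have $\rho_n\le2\sqrt V$. Let $\lambda_j(t)$ be $a_j$ evaluated at the projection of $\bar x(\lfloor t\rfloor)$ onto $\mathcal B$. Let $W$ be (2), restricted to core reactions and to $[T-\vartheta,T]$.

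The observer is adapted. Hence
$$\exp\Big(W-\sum_{j\text{ core}}\int\frac{(a_j-\lambda_j)^2}{\lambda_j}\,dt\Big),$$
stopped on leaving $\mathcal B$, is the terminal value of a positive supermartingale starting at one. Since $\lambda_j\ge cV$, (4) bounds the subtracted term by $Ck\vartheta$. Outside a further probability $e^{-\vartheta}$, we obtain $W\le Ck\vartheta$.

Let $\mathcal G$ be the event that $X$ is confined, (4) holds, $W\le Ck\vartheta$, and $\hat X(T)=X(T)$. For large $C_0$, $P(\mathcal G)\ge1-\delta-\varepsilon/8$. Put
$$p^\circ(y|x)=P(\mathcal G,\ Y=y\mid X^\circ=x)\le p(y|x).$$

*Domination.* Fix a string $q$ and an initial core state $z$. Let $p_{q,z}$ be the distribution of $\hat X_O(T)$ when the core reactions are Poisson processes with the intensities $\lambda_j$ determined by $q$, independent of each other and of the $\mathcal P_j$. This distribution does not depend on the bulk of $x$.

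Split $\mathcal G$ according to its string. For each string, retain only the conditions after time $T-\vartheta$ that $X$ is confined, $W\le Ck\vartheta$ and $\hat X_O(T)=y$. The Markov property and (2) give
$$p^\circ(y|x)\le e^{Ck\vartheta}\sum_{q,z}p_{q,z}(y)=:Kp^*(y),$$
where $p^*$ is a probability distribution. Lemma 4.3 and the bound $(\Delta V)^k$ on the number of core states give $K\le e^{C'k\vartheta}$.

*Averaging.* Let $p^\circ(y)=Ep^\circ(y|X^\circ)$. The average of the $p^\circ(y|X^n)$ has variance at most $Kp^*(y)p^\circ(y)/N$. By the Cauchy inequality, as in [4], its expected $L_1$ error is at most
$$\sum_y\sqrt{Kp^*(y)p^\circ(y)/N}\le\sqrt{K/N}.$$
Restoring $p$ in the average and in its target costs at most $2P(\mathcal G^c)$. □

## 5. Evaluation of transition probabilities

**Theorem 5.1.** *Assume (H1), (H2), (1) and $1\le T\le2\vartheta$. There is a randomized algorithm returning $\hat p(y)\ge0$ with*
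$$\sum_yE|\hat p(y)-p(y)|\le\delta+\varepsilon/4,\qquad\sum_yE\hat p(y)\le1+\varepsilon/4.$$
*Its running time is at most $(dV/\varepsilon)^{Ck}$, multiplied by $1/\tau$ for leaping.*

We split the distribution according to the observer's string. For each string, a quadratic penalty makes the negative log-probability of the reaction counts convex in the region that matters. This requires two further lemmas, which are proved in the appendices.

### 5.1. Two lemmas

Fix a deterministic reference path in $\mathcal B(1/2)$, and put $\lambda_j(t)=a_j(\bar x(\lfloor t\rfloor))$. Consider one step, with initial state $x$, initial reference state $\bar x$, and reaction counts $m$. Define
$$\bar m_j=\int_{\rm step}\lambda_j\,dt,\qquad u=m-\bar m,\qquad w=x-\bar x,$$
$$\beta_j=\sum_i\frac{\alpha_{ij}w_i}{\bar x_i},\qquad e_j=u_j-\bar m_j\beta_j.$$
Each $\bar m_j$ is of order $Vh$.

Give every coordinate of $m$ the scale $\sigma$, and every coordinate of $x$ the scale $\sigma/h$. Writing $\sigma_i$ for these scales and $\nabla_i$ for forward differences on $\mathbb Z^{M+d}$, define
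$$\|F\|=\sum_{r=0}^3\frac1{r!}\max_{i_1,\dots,i_r}\sigma_{i_1}\cdots\sigma_{i_r}\sup|\nabla_{i_1}\cdots\nabla_{i_r}F|.\tag{6}$$
The discrete Leibniz rule gives $\|FF'\|\le\|F\|\|F'\|$.

**Lemma 5.2.** *There are a function $R=\sum_G\psi_G$ on $\mathbb Z^{M+d}$, indexed by sets $G$ of reactions, and an event called regularity of the step, with the following properties.*

*(a) Each $\psi_G$ depends on at most $C|G|$ coordinates. The sum of $e^{|G|}\|\psi_G\|$ over the terms depending on a given coordinate is at most $C$.*

*(b) If $|u|_\infty\le\sigma$ and $|w|_\infty\le\sigma/h$, then*
$$P(m,\text{ regular}\mid x)\le e^{R(m,x)}\prod_j\frac{\exp(-e_j^2/(2\bar m_j))}{\sqrt{2\pi\bar m_j}}\le P(m\mid x).$$

*(c) Regularity implies $|u|_\infty\le\sigma/2$ and $|w|_\infty\le\sigma/(2h)$. Uniformly in $x$, the probability that the step is irregular while $|\xi|_\infty\le V^{0.53}$ throughout it is negligible.*

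*(d) $R(m,x)$ can be computed within $\varepsilon'$, with probability $1-\varepsilon'$, in time polynomial in $d,V,1/\varepsilon'$, multiplied by $1/\tau$ for leaping.*

**Lemma 5.3.** *Let $U$ be a function on an integer lattice, and let $\pi\propto e^{-U}$ on a finite box $\Omega$. Suppose that on $\Omega$ we have $1/2\le e^{-\nabla_aU}\le2$ for all $a$, and that the matrix $(1-e^{-\nabla_a\nabla_bU})_{a,b}$ has least eigenvalue at least $\lambda>0$. Consider the chain that lowers coordinate $a$ at rate $1$ and raises it at rate $e^{-\nabla_aU}$, suppressing moves out of $\Omega$. It is reversible for $\pi$ and has spectral gap at least $\lambda/2$.*

### 5.2. Proof of Theorem 5.1

*Splitting by strings.* If $x_0\notin\mathcal B(1)$, then $\delta=1$ and we return zero. Otherwise start the observer at $x_0$ with $e_0=0$. Let $\mathcal Q$ be the set of strings that satisfy the last bound in (4) and whose reference paths stay in $\mathcal B(1/2)$. It can be listed within the stated time.

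Let $A_q$ be the event that the observer produces $q$. These events are disjoint. By Lemma 4.3, their union over $\mathcal Q$ has probability at least $1-\delta-2e^{-\vartheta}$. It therefore suffices to estimate each
$$F(y)=P(A_q,\ Y=y)$$
with expected $L_1$ error at most $3\varepsilon'$, where $\varepsilon'=\varepsilon/(24|\mathcal Q|)$, and to add the estimates.

Fix $q$ and its deterministic reference path. Introduce the penalty
$$\Phi=\frac1V\sum_{n\ge1}\ \sum_{i\text{ core}}\xi_i(t_n)^2,$$
summed over interior block endpoints. On $A_q$, we have $\Phi\le Ck\vartheta$. Put
$$b(y)=E[e^{-\Phi};\ Y=y,\text{ some step is irregular}].$$
If $\Phi\le L^2$ and all $\zeta_{n,j}\le L\sqrt V$, then (3) gives $|\xi|_\infty\le CL\sqrt V\le V^{0.53}$. In particular, $X$ does not leave $\mathcal B$. Bernstein's inequality and Lemma 5.2(c) now show that
$$\sum_yb(y)\text{ is negligible.}\tag{7}$$

*A measure on reaction counts.* Index the steps by $s=1,\dots,S$, where $S\le CV^{0.12}$. Their counts $m_s$ determine their initial states $x_s$, the penalty $\Phi$, and whether $A_q$ holds.

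If $|y-\bar x_O(T)|_\infty>V^{0.6}$, no path with all steps regular has $Y=y$. Then $F(y)\le e^{Ck\vartheta}b(y)$, and we return zero.

Otherwise, solve the constraint $Y=y$ for the degradation counts of the observed species in the last step. All other counts are free integers. Let $\Omega$ be the box in which each free count is within $\sigma$ of its $\bar m_{s,j}$. Increasing free count $a$ by one changes the full array by an integer vector $v^a$ with $|v^a|_1\le C$. Define $\mu=e^{-U}$ on $\Omega$, where
$$U=U_0-\sum_sR_s(m_s,x_s)+\frac12\sum_{s,j}\log(2\pi\bar m_{s,j}),\qquad U_0=\sum_{s,j}\frac{e_{s,j}^2}{2\bar m_{s,j}}+\Phi.$$
Let $\pi=\mu/\mu(\Omega)$. We verify the hypotheses of Lemma 5.3.

*The quadratic part.* A variation $v$ of the counts induces variations $\dot x_s=\nu\sum_{s'<s}v_{s'}$ and $\dot e_s=v_s-A_s\dot x_s$. Here $(A_s)_{ji}=\bar m_{s,j}\alpha_{ij}/\bar x_{s,i}$, so $A_s$ has norm $O(h)$. Put
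$$\mathcal N(v)=\sum_s\big(|v_s|_2^2+h^2|\dot x_s|_2^2\big),\qquad\mathcal A=\sum_s|\dot e_s|_2^2+h\sum_{n\ge1}|(I-P_b)\dot x(t_n)|_2^2.$$
The Hessian form of $U_0$ is at least $c\mathcal A/(Vh)$. Moreover,
$$\dot x_{s+1}=(I+\nu A_s)\dot x_s+\nu\dot e_s,\qquad|I+\nu A_s|\le I+h_s\Gamma+O(h^2),$$
where $h_s$ is the step length and the error matrix is sparse.

Let $\dot e^{(n)}$ collect the $\dot e_s$ in block $n$. By Lemma 4.2(a), on block $n$,
$$|\dot x_s|_2\le C\sum_{n'\le n}e^{-c_1(n-n')}\Big(h^{-1/2}|\dot e^{(n')}|_2+|(I-P_b)\dot x(t_{n'})|_2\Big).$$
Each block has $O(1/h)$ steps. Young's convolution inequality gives $h^2\sum_s|\dot x_s|_2^2\le C\mathcal A$, and hence $\mathcal N(v)\le C\mathcal A$. Thus
$$v^{\mathsf T}(\nabla^2U_0)v\ge c\,\mathcal N(v)/(Vh).\tag{8}$$
The penalty has controlled every unstable direction.

*The remainder.* By the Cauchy inequality and Lemma 5.2(a), the matrices of second differences of the $R_s$, applied to $(v_s,\dot x_s)$, contribute a quadratic form bounded in absolute value by $C\mathcal N(v)/\sigma^2$. Since $\sigma^2=L^4Vh$, this is absorbed by (8).

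We need differences along the vectors $v^a$. Write each as a sum of boundedly many shifted coordinate differences, with signs. Removing the shifts from a second difference of $\psi_G$ costs at most $C\|\psi_G\|/\sigma^3$. It costs nothing unless both directions move a variable of $\psi_G$. At most $C|G|S$ directions do so. Summing over $G$ and $s$, the error matrix has absolute row sums at most
$$CS^2/\sigma^3\le CV^{-1.23}.$$

The same counting shows that $(\nabla_a\nabla_bU)$ has entries $O(S/\sigma^2)$ and absolute row sums $O(S^2/\sigma^2)$. Here $U_0$ contributes $O(S)$ entries per row, each $O(1/(Vh))$. Replacing every entry $z$ by $1-e^{-z}$ therefore adds an error with row sums $O(V^{-1.6})$.

Both error matrices are symmetric, and $\mathcal N(\sum_az_av^a)\ge|z|_2^2$. The eigenvalue hypothesis thus holds with $\lambda=cV^{-0.9}$.

For the first differences, note that the jumps of $\bar x$ total at most $\sqrt V\sum|q_{n,i}|\le CV^{0.52}$. On $\Omega$, all coordinates of $u_s,w_s,e_s$ are consequently $O(V^{0.61})$. Hence
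$$|\nabla_aU|\le C(1+Sh)\frac{V^{0.61}}{Vh}+\frac{CS}{\sigma}=o(1).$$
Lemma 5.3 gives a spectral gap at least $1/V$, on $\Omega$ and on each of its sub-boxes.

*Sampling and counting.* The chain has total rate at most $3MS$, and $\log(1/\min\pi)\le CMS\sigma$. It therefore samples $\pi$ to any inverse polynomial accuracy in polynomial time. Approximate rates from Lemma 5.2(d) suffice, since a relative error $\varepsilon''$ in the rates changes a run of $n$ uniformized moves by $O(n\varepsilon'')$ in total variation.

To estimate $\mu(\Omega)$, fix the coordinates successively at their empirically most frequent values, as in [26]. Each chosen value has conditional probability at least $c/\sigma$ with high probability, and this probability is estimated by sampling in the current sub-box. The weight of the final point, divided by the product of these probabilities, is $\mu(\Omega)$. This gives relative error $\varepsilon''$ in time polynomial in $d,V,1/\varepsilon''$.

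*Return to the true distribution.* Let $\mathcal W\subset\Omega$ be the set where all $|u_s|_\infty\le\sigma$ and $|w_s|_\infty\le\sigma/h$. Define $\mathcal W'$ with these bounds halved. Multiplying the inequalities of Lemma 5.2(b) over the steps gives
$$\mu(\mathcal W)\le p(y),\qquad\mu(\mathcal W\setminus\mathcal W')\le b(y),\qquad0\le F(y)-F'(y)\le e^{Ck\vartheta}b(y),$$
where
$$F'(y)=\mu(\Omega)\,E_\pi[e^\Phi1_{\mathcal W\cap A_q}].\tag{9}$$
Estimate $\pi(\mathcal W)$ within $1/4$. There are two cases.

If the estimate is at least $1/2$, then $\mu(\Omega)\le4p(y)$. The integrand in (9) is at most $e^{Ck\vartheta}$. Sampling and counting therefore give $F'(y)$ within $\varepsilon'p(y)$ in the stated time.

If the estimate is below $1/2$, return zero. In this case $\pi(\Omega\setminus\mathcal W')\ge1/4$. Every neighbor of $\mathcal W'$ lies in $\mathcal W$. The spectral gap inequality for $1_{\mathcal W'}$ gives
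$$\frac{\pi(\mathcal W')}{4V}\le3MS\,\pi(\mathcal W\setminus\mathcal W').$$
Thus $\mu(\mathcal W)\le13MSVb(y)$, and $F(y)\le e^{Ck\vartheta}b(y)$.

In either case the error is at most $\varepsilon'p(y)+e^{Ck\vartheta}b(y)$ with probability at least $2/3$. Take the median of $O(d\log V+\log(1/\varepsilon'))$ repetitions and truncate it to $[0,1]$. The failure probability is then at most $\varepsilon'V^{-d}$, and at most $V^d$ values of $y$ reach this stage. By (7), the expected $L_1$ error is at most $3\varepsilon'$. □

### 5.3. Proof of Theorem 3.1

For $T\le2\vartheta$, use Theorem 5.1. Otherwise simulate $N=\lceil16K/\varepsilon^2\rceil$ copies of $X^\circ$, using for $K$ the bound in Theorem 4.1. Stop any run when confinement fails. Estimate each $p(y|X^n)$ by Theorem 5.1 and average.

The mean of the conditional exit probabilities is at most $\delta$. Evaluation therefore contributes at most $\delta+\varepsilon/4$ to the error, and Theorem 4.1 contributes at most $2\delta+\varepsilon/2$. The bound on total mass is preserved by averaging. Only the initial simulation has a cost depending on $T$, and that cost is linear. □

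## 6. The limitation for large cores

Sahai and Vadhan [27] proved that the following problem is complete for SZK, the class of problems with statistical zero-knowledge proofs. Given two Boolean circuits with uniform random inputs, decide whether the density distance between their outputs is at least $4/3$ or at most $2/3$. It is well known that reaction networks can compute [28]. Here the reduction must respect (H1) and keep all copy numbers large, and the output fluctuations must not reveal the inputs.

**Theorem 6.1.** *For some absolute constant $\Delta$, it is SZK-hard to distinguish $D\ge1.2$ from $D\le0.8$ for the SSA distributions of a specified set of species in two networks satisfying (H1). This holds with $V,T$ polynomial in $d$, with $\delta\le10^{-3}$, and with (1) valid for $k=d$ and $\varepsilon=10^{-3}$.*

**Proof.** We may assume that each circuit consists of NAND gates with fan-out at most two, that its outputs are gates feeding nothing, and that it has $d$ inputs and gates in total, with $d$ large. Use one species for each, initially at $2V$. Put $V=d^{200}$ and $T=Cd\log V$. Concentrations $1$ and $3$ encode the two bit values.

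Each input is a Schlögl system, with reactions $\emptyset\to S$, $S\to\emptyset$, $2S\to3S$, $3S\to2S$ and rate constants $6,11,6,1$. Its rate equation is
$$\phi'=-(\phi-1)(\phi-2)(\phi-3).$$

For a gate, let $v_a\in\{1,3\}$ be its value at $a\in\{1,3\}^2$, and put
$$H(\phi)=\frac{\sum_av_a\prod_{a'\ne a}|\phi-a'|_2^2}{\sum_a\prod_{a'\ne a}|\phi-a'|_2^2}.$$
Then $1\le H\le3$ and $H(\phi)=v_a+O(|\phi-a|_2^2)$.

Pólya's theorem [31] states that a form strictly positive on the closed simplex has positive coefficients after multiplication by a high power of the sum of its variables. Apply it to the homogenized numerator and denominator. We obtain $H=g_+/g_-$, where $g_\pm$ are fixed polynomials with positive coefficients and positive constant terms. Produce the gate species at rate $Vg_+$, and remove each of its molecules at rate $g_-$. Using one catalytic reaction per monomial realizes $g_\pm$ up to $O(1/V)$. This network satisfies (H1).

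Take $\mathcal B=[V/4,5V]^d$, with $d$ even. By Bernstein's inequality, all stopped martingales $Z_j$ stay below $V^{0.51}$, outside probability $Cd\,e^{-cV^{0.01}}$. Each drift points strictly inward near concentrations $1/2$ and $4$. On this event all concentrations remain in $[1/2,4]$, which bounds $\delta$.

Consider an input, and put $\xi=X-2V$. Then
$$d\xi=(\xi-\xi^3/V^2+O(1))\,dt+dZ.$$
Until $t_0=0.1\log V$, Gronwall's inequality gives $|\xi|\le CV^{0.61}$. Therefore
$$e^{-t_0}\xi(t_0)=\int_0^{t_0}e^{-t}\,dZ+O(1).$$
The total birth and death rates are both $30V+O(V^{0.61})$. Couple them by thinning to Poisson processes of rate $30V$, and let $\Sigma$ be the corresponding integral. The difference of the integrals, stopped if the bound on $\xi$ fails, has variance $O(V^{0.61})$.

The variable $\Sigma$ is symmetric with variance of order $V$. The Berry–Esseen theorem gives $P(|\Sigma|\le V^{0.49})=O(V^{-0.01})$. Outside probability $O(V^{-0.01})$, therefore, $\xi(t_0)$ has the sign of $\Sigma$ and size at least $V^{0.59}/2$.

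Over each later unit interval, the concentration follows the rate equation up to $O(V^{-0.49})$. That equation repels exponentially from $2$ and attracts exponentially to $1$ and $3$. Within a further time $C\log V$, the input settles within $V^{-0.4}$ of the stable state selected by this sign and remains there. The inputs thus agree with independent fair bits outside probability $O(dV^{-0.01})$.

Given the paths of its arguments, a gate is a linear immigration–death process. Its conditional mean $Vm$ satisfies $m'=g_+-g_-m+O(1/V)$, and its concentration differs from $m$ by $O(V^{-0.49})$. Suppose its arguments stay within $V^{-0.4}$ of $a$. After a further time $C\log V$, we have $m=v_a+O(V^{-0.8})$, so the gate stays within $V^{-0.4}$ of $v_a$. Induction evaluates the whole circuit by time $T$.

Conditionally on the other species, the outputs are independent. Apart from initial molecules, which have died outside probability $O(d/V)$, they are Poisson with means $v_aV+O(V^{0.2})$. Each is within $O(V^{-0.3})$ in total variation of a Poisson variable of mean $v_aV$.

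The output distribution is therefore within $O(dV^{-0.01})=o(1)$ of that obtained by replacing the circuit's output bits by independent Poisson variables of mean $V$ or $3V$. This replacement cannot increase density distance. Thresholding at $2V$ reverses it outside probability $de^{-cV}$. Hence the distance between the circuits is preserved up to $o(1)$. □

**Remark 6.1.** Hypothesis (H2) is empty when $k=d$. A version of Theorem 3.1 with cost polynomial in $k$ would thus solve every problem in SZK in randomized polynomial time. We do not prove that the exponent must grow linearly with $k$.

## 7. Conclusion and discussion

For sparse, high-copy-number networks satisfying (H1), (H2) and (1), the exponent in the cost of measuring simulation error is controlled by the size of the core. The number of species enters polynomially for each fixed core size. This covers joint distributions of all species, in the bistable situations that motivated distribution distances in [4]. The final time is limited only by the exit probability and by the linear cost of simulation. Theorem 6.1 indicates that some restriction on the dynamics is necessary.

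Three questions remain. The first is whether the cost can be reduced to $d^{O(1)}(V/\varepsilon)^{O(k)}$. The second is whether the core may contain species with low copy numbers, such as gene states. The third is whether stability of the bulk Jacobian can replace the stronger comparison hypothesis (H2).

## Appendix A. Proof of Lemma 5.2

Start the step at time zero, and put $\eta=\sigma^2/V=V^{-0.02}$. Define
$$\Lambda_j(t)=\int_0^t\lambda_j,\qquad F_j=\Lambda_j/\bar m_j,\qquad H_j=\Pi_j-\Lambda_j,$$
$$b_j(t)=\log\frac{a_j(X(t^*))}{\lambda_j(t)},\qquad\gamma_j=b_j-\beta_j.$$
Then $\xi=w+\nu H$. Work first in the *window* $|u|_\infty\le3\sigma$, $|w|_\infty\le3\sigma/h$. There every copy number stays within $CVh$ of its reference value at time zero, whatever the firing times.

Let $\mathbb E$ denote expectation when reaction $j$ has $m_j$ independent firing times with distribution function $F_j$. Formula (2) gives
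$$P(m|x)=\prod_j\frac{\exp(-e_j^2/(2\bar m_j))}{\sqrt{2\pi\bar m_j}}\ \mathbb E\prod_je^{\theta_j},\tag{A.1}$$
where $\theta_j$ is the sum of
$$\theta_j^{(1)}=\log\frac{\sqrt{2\pi\bar m_j}\,e^{-\bar m_j}\bar m_j^{m_j}}{m_j!}+\frac{u_j^2}{2\bar m_j},$$
$$\theta_j^{(2)}=-\int\big(e^{b_j}-1-b_j-\beta_j^2/2\big)\lambda_j\,dt,\qquad\theta_j^{(3)}=\int\gamma_j\,dH_j.$$
The step is *regular* if $|w|_\infty\le\sigma/(2h)$ and, for every $j$, $\sup|H_j|\le\sigma/2$ and $|\theta_j|\le1$.

Let $\mathcal R(j)$ consist of $j$ and the reactions changing a reactant of $j$. The variable $\theta_j$ depends only on their firings and on the initial copy numbers of the reactants of $j$.

*A norm on configurations.* Call the first $m_l^0=\lceil\bar m_l-3\sigma\rceil$ sampled times of reaction $l$ its *base points*, and the others its *extra points*. Let $E_l$ be the event that the counting function of the base points stays within $5\sigma$ of $\Lambda_l$. The Dvoretzky–Kiefer–Wolfowitz inequality [32] bounds the probability of its complement by $2e^{-8\sigma^2/m_l^0}\le\eta$. On $E_l$, we have $\sup|H_l|\le11\sigma$ throughout the window. A regular path satisfies $E_l$ however its points are labeled. Put $E(j)=\bigcap_{l\in\mathcal R(j)}E_l$.

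Fix the base points. Extend (6) to functions of $x$ and the extra points within the window: a difference in $m_l$ now adds one point, and the supremum also runs over the times of all extra and added points. This norm is again submultiplicative. Since extra points are independent and identically distributed, $\|\mathbb EF\|\le\mathbb E\|F\|$ on the window.

Write $[F]$ for the part of the norm with $r\ge1$. If $[F]\le1$ and $g$ is a fixed function with three bounded derivatives, then $[g(F)]\le C[F]$. This follows by interpolating $F$ multilinearly on each cube of differences and applying the chain rule.

We claim that
$$[\theta_j]\le C\eta\ \text{ on }E(j),\qquad\mathbb E\big[1_{E(j)}\|\theta_j\|\big]\le C\eta.\tag{A.2}$$

*Bounds on differences.* Stirling's formula and its first three derivatives give
$$\|\theta_j^{(1)}\|\le C(\sigma/\bar m_j+\sigma^3/\bar m_j^2)\le C\eta.$$

Derivatives of $\log a_j$ of order $r\ge1$ are $O(V^{-r})$, and
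$$\partial_i\log a_j=\alpha_{ij}/\bar x_i(0)+O(h/V).$$
Hence $|\gamma_j|\le C\sigma/V$ on $E(j)$.

An order $r$ difference of $b_j(t)$ is an average of an order $r$ derivative of $\log a_j$. Each of its directions is a unit vector, or some $\nu_l$ times the indicator of a time interval. Copy numbers have total variation $O(Vh)$ during the step. The difference therefore has supremum and total variation in $t$ of order $V^{-r}$. After scaling this is $O(\sigma/V)$, except for a single difference in $x$. In that case subtracting $\beta_j$ leaves supremum and variation $O(h/V)$, which also scales to $O(\sigma/V)$.

Thus $\|\gamma_j(t)\|\le C\sigma/V$, and each scaled difference of $\gamma_j$ has variation at most $C\sigma/V$. Also $\|b_j(t)\|+\|\beta_j\|\le C\sigma/(Vh)$. From
$$e^b-1-b-\beta^2/2=\gamma(b+\beta)/2+\sum_{n\ge3}b^n/n!$$
we obtain $\|\theta_j^{(2)}\|\le C\eta$.

Apply the Leibniz rule to $\theta_j^{(3)}$. If all differences fall on $\gamma_j$, integration by parts and $|H_j|\le11\sigma$ give the scaled bound $C\eta$. If one falls on $dH_j$, it gives a unit point mass with scale $\sigma$, and the same bound holds. Two differences annihilate $dH_j$. This proves the first part of (A.2).

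*Bound on the mean.* Consider a configuration with no extra points and $|w|_\infty\le1$. Every other local configuration is reached by adding $O(\sigma)$ points and making $O(\sigma/h)$ unit changes in $x$. It suffices, therefore, to bound the mean of $1_{E(j)}|\theta_j^{(3)}|$ at this configuration. There
$$\gamma_j(t)=V^{-1}\sum_{l\in\mathcal R(j)}g_l(t)H_l(t^*)+O(1/V),$$
where the $g_l$ are deterministic, with bounded supremum and variation. The error contributes $O(h)$ to $\theta_j^{(3)}$.

Write $H_l=H_l^0+(m_l^0-\bar m_l)F_l$, where $H_l^0=\Pi_l-m_l^0F_l$. Terms containing $(m_l^0-\bar m_l)F_l$ or $(m_j^0-\bar m_j)F_j$ contribute $O(\eta)$, directly or by parts. The remaining terms are
$$V^{-1}\int g_l(t)H_l^0(t^*)\,dH_j^0(t).$$
Each integral is a sum, over pairs of base points, of a bounded kernel centered in each argument. Terms belonging to different unordered pairs of distinct points are orthogonal. There are $O(Vh)$ diagonal terms. The integral thus has mean absolute value $O(Vh)$. Since $h\le\eta$, (A.2) follows.

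*Proof of (b).* Take a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $\chi_j$ be the product of $\chi(u_l/\sigma)$ over $l\in\mathcal R(j)$ and $\chi(hw_i/\sigma)$ over the reactants of $j$. Define
$$\varphi_j=\chi_j\big(1_{E(j)}e^{\theta_j}\chi(\theta_j)-1\big),\qquad e^R=\mathbb E\prod_j(1+\varphi_j).$$
Each $\varphi_j$ vanishes near the edge of the window in its own variables, and is extended by zero. Positivity of the expectation follows from the expansion below.

In the range of (b), every $\chi_j$ equals one. The product then lies between $0$ and $\prod_je^{\theta_j}$, and equals the latter on regular paths. Formula (A.1) proves (b).

*Proof of (a).* By (A.2), $\|\varphi_j\|\le C$ always and $\mathbb E\|\varphi_j\|\le C\eta$. Join $j$ and $j'$ when $\mathcal R(j)$ meets $\mathcal R(j')$. This graph has bounded degree. For connected $G$, put $z_G=\mathbb E\prod_{j\in G}\varphi_j$. The set $G$ contains at least $c|G|$ mutually nonadjacent vertices, whose norms $\|\varphi_j\|$ are independent. Hence
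$$\|z_G\|\le(C\eta^c)^{|G|}.$$
Expanding the product shows that $e^R$ is the sum of $\prod z_G$ over families of disjoint, mutually nonadjacent connected sets.

We use the Kotecký–Preiss theorem [22] in the form of [24, Theorem 6]. Suppose that, for every connected $G$,
$$\sum_{G':\,\operatorname{dist}(G,G')\le1}|z_{G'}|e^{2|G'|}\le|G|.$$
Then the logarithm of this sum over families has an absolutely convergent expansion in monomials of the $z_G$, indexed by clusters with connected union. The absolute values of the terms containing a given vertex, each multiplied by the exponential of the cluster's total size, sum to at most one.

At most $C^n$ connected sets of size $n$ contain a given vertex. The hypothesis therefore holds for the weights $\|z_G\|$ when $V$ is large. Let $\psi_G$ collect the terms with union $G$. Submultiplicativity gives
$$\sum_{G\ni j}e^{|G|}\|\psi_G\|\le1,\tag{A.3}$$
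which implies (a).

*Proof of (c).* The first assertion is part of the definition. If $|\xi|_\infty\le V^{0.53}$, then $\int|a_j-\lambda_j|\,dt\le CV^{0.43}$. Bernstein's inequality gives $\sup|H_j|\le\sigma/2$ for all $j$, outside a negligible event. The bounds above then give $\theta_j^{(1)}+\theta_j^{(2)}=O(\eta)$, $|\gamma_j|\le C\sigma/V$, and
$$\theta_j^{(3)}=\int\gamma_j\,dZ_j+O(V^{-0.08}).$$
Truncate the predictable integrand at $C\sigma/V$. The resulting stopped martingale has jumps $O(V^{-0.51})$ and predictable variation $O(V^{-0.12})$. It exceeds $1/2$ in absolute value with negligible probability.

*Proof of (d).* By (A.3), discarding the sets with $|G|>\log(2M/\varepsilon')$ costs at most $\varepsilon'/2$. Polynomially many connected sets remain, and they can be listed by adding neighbors. The expansion also applies to each subset of the reactions, so Möbius inversion gives
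$$\psi_G=\sum_{G'\subseteq G}(-1)^{|G\setminus G'|}\log\mathbb E\prod_{j\in G'}(1+\varphi_j).$$
Each expectation is at least $e^{-|G'|}$ by (A.3), and its integrand lies in $[0,e^{2|G'|}]$. Ordinary Monte Carlo therefore gives the required accuracy with polynomially many samples. All time integrals involved are finite sums over substeps and firings. □

## Appendix B. Proof of Lemma 5.3

This is the Bochner method of [25], with the boundary of the box included. Extend $\pi$ by zero, let $\mathbf e_a$ be the unit vectors, and put $r_a(z)=\pi(z+\mathbf e_a)/\pi(z)$. The generator is $\mathcal L=\sum_a\mathcal L_a$, where
$$\mathcal L_ag(z)=r_a(z)\nabla_ag(z)-1_{\{z-\mathbf e_a\in\Omega\}}\nabla_ag(z-\mathbf e_a).$$
Summation by parts gives $E_\pi[g'\mathcal L_ag]=-E_\pi[r_a\nabla_ag\nabla_ag']$. Thus the chain is reversible, with Dirichlet form $\mathcal E(g)=\sum_aE_\pi[r_a(\nabla_ag)^2]$.

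For $z$ and $z+\mathbf e_a$ in $\Omega$,
$$\begin{aligned}\nabla_a\mathcal L_bg(z)={}&\big(r_b(z+\mathbf e_a)-r_b(z)\big)\nabla_bg(z)+r_b(z+\mathbf e_a)\nabla_a\nabla_bg(z)\\&-1_{\{z-\mathbf e_b\in\Omega\}}\nabla_a\nabla_bg(z-\mathbf e_b)-1_{\{a=b,\ z-\mathbf e_a\notin\Omega\}}\nabla_ag(z).\end{aligned}$$
Multiply by $-\pi(z)r_a(z)\nabla_ag(z)$ and sum over $z$ to obtain $E_\pi[\mathcal L_ag\,\mathcal L_bg]$. The last term contributes a nonnegative amount. After a shift of $z$, the middle two contribute
$$\sum_{z\in\Omega}\pi(z+\mathbf e_a+\mathbf e_b)\big(\nabla_a\nabla_bg(z)\big)^2\ge0.$$
In the first term, $r_b(z+\mathbf e_a)=r_b(z)e^{-\nabla_a\nabla_bU(z)}$. The only exception is $a=b$ at the upper boundary, where the left side is zero and the contribution is larger. Therefore
$$E_\pi(\mathcal Lg)^2\ge E_\pi\sum_{a,b}\big(1-e^{-\nabla_a\nabla_bU}\big)(r_a\nabla_ag)(r_b\nabla_bg)\ge\frac\lambda2\,\mathcal E(g),$$
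because every nonzero $r_a$ is at least $1/2$. Applying this to a nonconstant eigenfunction proves the lemma. □
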